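# A Fully Polynomial Entropy Estimator for Finite-State Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiplicative approximation of the Shannon entropy of the output of a hidden Markov model whose rational parameters are given as input. Simulation gives additive estimates of the entropy rate. These are uninformative when the rate is exponentially small, which is the regime of interest in quantitative information flow. Golia, Juba and Meel (CAV 2022) obtained multiplicative estimates of arbitrarily small entropies, but at a cost that grows with the length of the output.

We give a fully polynomial randomized approximation scheme for the entropy rate, for the entropy of the first $n$ outputs with $n$ written in binary, and for the entropy of the entire output when it is finite. The number of states is part of the input, and we assume nothing about mixing, positivity, ambiguity or stationarity. We also give a deterministic scheme that takes polynomial time for each fixed accuracy. Finally, we show that either the rate is positive or the total entropy is finite, and that one can decide which in polynomial time. The results hold for every stochastic process specified by a weighted automaton with rational, possibly negative, weights.

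## 1 Introduction

Let $Y_1,Y_2,\dots$ be the output of a given hidden Markov model with $k$ states. We want to approximate, within a factor $1\pm\varepsilon$, the quantities
$$H_n=H(Y_1,\dots,Y_n),\qquad H_\infty=\sup_n H_n,\qquad h=\lim_{n\to\infty}H_n/n .$$
The problem of evaluating the entropy rate $h$ goes back to Blackwell [Bla57]. In quantitative information flow (QIF), these quantities measure what the trace of a deterministic finite-state program reveals about a random secret. A well-designed program leaks very little per step but may run for a long time, so the error has to be small relative to the answer.

Additive approximation is well understood. Birch [Bir62] bounded $h$ by entropies of finite windows. For a stationary model one has $h\le H_T/T\le h+(\log k)/T$, because the past and the future share at most $\log k$ bits (see [SKLV18]). The rate can then be estimated by simulation [ALV+06, JC21]. For a multiplicative guarantee, this argument needs windows of length about $1/h$, which can be exponential in the size of the model. Section 5.2 gives a two-state model on which exponentially long windows still overestimate $h$ by a large factor.

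More is known in special cases. The entropy can be computed by linear algebra for fully observed chains and unambiguous automata [CMRR08, BLN+14]. There are rapidly converging methods under positivity assumptions [Pol11, JM19] and for models with symbols that reveal the state [MMN11]. There are also expansions for small noise or rare transitions, with the other parameters held fixed [ZKD05, PQ11]. For a different quantity, total variation distance, a fully polynomial scheme was recently obtained for weighted automata on an explicitly given finite tree [BCFM26].

The closest work is that of Golia, Juba and Meel [GJM22]. They estimate the entropy of a distribution on $m$-bit strings within $1\pm\varepsilon$ from $O(m\varepsilon^{-2}\log(1/\delta))$ probability-revealing conditional samples. This removed the dependence on the inverse entropy in [GMV09]. Their algorithm handles $H_n$ in time polynomial in $n$, and they suggest automata-based models as a further direction.

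Thus every earlier method for the entropy that we know of has one of three limitations:

- it applies to a restricted family of models;
- its error is additive; or
- its cost grows polynomially with $n$ or with $1/h$.

### 1.1 Our contribution

We remove all three limitations. Our main result, Theorem 1, is a fully polynomial randomized approximation scheme (FPRAS) for $h$, for $H_n$ with $n$ in binary, and for $H_\infty$ when it is finite. It applies to every hidden Markov model with rational parameters and uses no oracle. To our knowledge, it is the first polynomial-time multiplicative approximation scheme for the entropy rate of a general hidden Markov model.

Theorem 2 shows that a model of description length $L$ has either $h\ge2^{-\mathrm{poly}(L)}$ or $H_\infty\le2^{\mathrm{poly}(L)}$, and that the two cases can be told apart in polynomial time. Theorem 3 gives deterministic $(1\pm\varepsilon)$-approximations of the same three quantities in time $(N/\varepsilon)^{O(1/\varepsilon)}$, where $N$ is the input length.

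The main technical step is a multiplicative replacement for the bound $h\le H_T/T\le h+(\log k)/T$. We cut the output at data-dependent times, chosen so that each completed piece carries many bits of information whatever preceded it. The pieces may be exponentially long. Nevertheless, a small automaton finds the cuts, and each piece has a short description.

The proofs use only the dimension of the model and never refer to hidden states. They therefore also cover processes described with negative weights, such as repeated measurements of a quantum system with finite memory.

### 1.2 On the application to Quantitative Information Flow

The estimator of [GJM22] applies to circuits, whose outputs have bounded length, and it calls a model counter. Ours applies to programs with loops, given as explicit finite-state machines. They may run for exponentially many steps or forever, and the attacker may or may not observe timing. Our running time is polynomial in the number of states, and so exponential in the number of bits of program memory. We have not optimized the polynomials or implemented the algorithm.

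### 1.3 Organization of the rest of the paper

Section 2 defines the model and collects tools. Section 3 describes and analyzes the randomized estimator, and Section 4 gives the deterministic one. Section 5 treats information flow and the limits of the results. Section 6 concludes.

## 2 Preliminaries

Logarithms are in base 2, and $h_2$ is the binary entropy function. Each occurrence of $\mathrm{poly}$ stands for a fixed polynomial.

A *source* of dimension $k$ over a finite alphabet $\Sigma$ consists of a row vector $\alpha\in\mathbb Q^k$, matrices $M_a\in\mathbb Q^{k\times k}$ for $a\in\Sigma$, and a column vector $\beta\in\mathbb Q^k$. For a word $w=w_1\cdots w_t$, put
$$M_w=M_{w_1}\cdots M_{w_t},\qquad P(w)=\alpha M_w\beta .$$
We require that $P(w)=\Pr[Y_1\cdots Y_t=w]$ for some stochastic process $Y$. For general weights this is a promise on the input. We write $L$ for the bit length of the source, $Y_i^j$ for $Y_i\cdots Y_j$, and $P(w\mid u)=P(uw)/P(u)$ when $P(u)>0$.

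In a hidden Markov model, $\alpha$ is the initial distribution, $M_a(i,j)$ is the probability of moving from $i$ to $j$ while emitting $a$, and $\beta$ is the all-ones vector. Termination is modeled by emitting an end marker forever. A quantum source with $d$-dimensional memory, whose initial state and Kraus operators have entries in $\mathbb Q(i)$, is a source of dimension $d^2$.

We use three standard facts about weighted automata over $\mathbb Q$ [BR11, Tze92].

- They can be minimized in polynomial time.
- In a minimal automaton, the vectors $\alpha M_u$ with $|u|<k$ span the space, and so do the vectors $M_v\beta$ with $|v|<k$.
- Two automata of dimensions $k_1,k_2$ that agree on words shorter than $k_1+k_2$ agree on all words.

From now on the source is minimal.

**Lemma 1.**

(a) *For every set $S$ of words of equal length, the entries of $\sum_{w\in S}M_w$ have absolute value at most $2^{\mathrm{poly}(L)}$.*

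(b) *Let $C_1,C_2,D$ be square rational matrices. Suppose the entries of $D$ and of all powers of $C_1,C_2$ are bounded in absolute value by $B$. Then $C_1^t$, $\sum_{i\le t}C_1^i$ and $\sum_{i+j\le t}C_1^iDC_2^j$ can be computed within $2^{-p}$ in time polynomial in the size of the matrices, $\log B$, $\log t$ and $p$.*

*Proof.* (a) Choose words $u_i,v_j$ shorter than $k$ such that the matrix $F$ with rows $\alpha M_{u_i}$ and the matrix $G$ with columns $M_{v_j}\beta$ are invertible. The entries of $F(\sum_{w\in S}M_w)G$ are the probabilities $\sum_{w\in S}P(u_iwv_j)$. The entries of $F^{-1}$ and $G^{-1}$ have polynomial bit length.

(b) Use repeated squaring, rounding after every product. In dimension $d$, each of the $O(\log t)$ products multiplies the error by $O(dB)$. Hence $p+O(\log(2t)\log(2dB))$ bits of precision suffice. The double sum is the upper right block of
$$\begin{pmatrix}C_1&D&0\\0&C_2&I\\0&0&I\end{pmatrix}^{t+2}.$$
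The intermediate powers of this matrix have entries at most $\mathrm{poly}(t,d,B)$, so the same argument applies. The single sum is the case $D=I$, $C_2=0$. ∎

**Lemma 2.** *Let $S$ be finite and let $V\subseteq\mathbb R^S$ be a subspace of dimension at most $k$. There is $\varphi:S\to[0,\infty)$ with $\sum_w\varphi(w)\le k$ and $|g(w)|\le\varphi(w)\|g\|_1$ for all $g\in V$ and $w\in S$.*

*Proof.* By Auerbach's lemma [LT77], every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Take such a basis $(e_i)$ of $(V,\|\cdot\|_1)$ and put $\varphi(w)=\sum_i|e_i(w)|$. ∎

## 3 PhraseEstimation: Efficient Estimation of $H_n$, $H_\infty$ and $h$

### 3.1 Technical Overview

Forgetting the past once costs at most $\log k$ bits. If we forget it only after the source has produced $(\log k)/\varepsilon$ new bits, the total cost is an $\varepsilon$ fraction of the entropy. The difficulty is to recognize these moments without knowing the past.

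The algorithm of [GJM22] sets aside the single outcome of probability greater than $1/2$. In a process, the dominant continuation depends on the past and may be infinitely long. We show that, over all pasts, the likely continuations lie along a few eventually periodic words, which can be listed efficiently.

We end a *phrase* whenever the output departs from all of these words. Every phrase is then unlikely after every past, so the expected number of phrases is at most the entropy. Cutting words at a probability threshold is the idea of Tunstall coding [Tun67]. Here the dictionary is infinite and works for all pasts at once.

We group phrases into *segments* and forget the past between segments. It remains to estimate the information in a typical segment. Since segments may be very rare, we sample conditionally on one starting. Matrix powering lets us jump over the periodic stretches inside it.

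### 3.2 Algorithm Description

A *lasso of size at most $K$* is an infinite word $xy^\omega=xyyy\cdots$ with $y$ nonempty and $|xy|\le K$. The *peak probability* of a word is
$$\pi(w)=\sup_{u:\,P(u)>0}P(w\mid u).$$

We find the words of large peak probability through their leverage scores. Let $G_j=\sum_{|w|=j}(M_w\beta)(M_w\beta)^{\mathsf T}$, and let $G_j^+$ be its pseudoinverse. The *score* of a word $w$ of length $j$ is $\tau(w)=(M_w\beta)^{\mathsf T}G_j^+(M_w\beta)$.

> **Algorithm 1: Lassos$(b)$**, for an integer $b\ge1$
>
> 1. Set $K\gets k2^b$ and $\mathcal L\gets\{a^\omega\}$ for an arbitrary letter $a$.
> 2. List all words $w$ with $1\le|w|\le2K$ and $\tau(w)\ge4^{-b}$.
> 3. For each listed word that is a prefix of a lasso of size at most $K$, add one such lasso to $\mathcal L$.
> 4. Remove duplicate infinite words and return $\mathcal L$.

Call a finite word *quiet* if it is a prefix of a member of $\mathcal L$. A *phrase* is a word that is not quiet, although all its proper prefixes are. Every finite word factors uniquely into phrases followed by a quiet, possibly empty, remainder. For an integer $r\ge1$, a *segment* is a concatenation of $r$ phrases.

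Let $E_t$ be the event that $Y_1^t$ is a concatenation of segments, and let $q_t=\Pr[E_t]$. Thus $q_0=1$. For $0\le t\le n$, let $Z_t$ be the prefix of $Y_{t+1}^n$ that is a segment, or all of $Y_{t+1}^n$ if there is no such prefix. Define
$$f(t,z)=\Pr[E_t,\ Z_t=z],\qquad U=\sum_{t=0}^n\sum_z f(t,z)\log\frac{q_t}{f(t,z)} .$$

The main algorithm estimates $U$. Call a pair $(t,z)$ *explicit* if $t=0$ and $z$ is quiet. There are at most $|\mathcal L|$ such pairs. The polynomially bounded parameters $\Lambda$ and $R$, and the working precision, are fixed in the analysis.

> **Algorithm 2: PhraseEstimation$(n,\varepsilon,\delta)$**
>
> 1. If $Y_1^{\min(n,2k)}$ is deterministic, return $0$.
> 2. Set $\mathcal L\gets\mathrm{Lassos}(1)$ and $r\gets\lceil(4/\varepsilon)\log(2k)\rceil$.
> 3. Compute the contribution $U_0$ of the explicit pairs to $U$.
> 4. Compute the total $f$-weight $W$ of the other pairs.
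> 5. Draw $R$ of those pairs independently, with probability proportional to $f$.
> 6. Let $\hat g$ be the sample average of $\min\{\Lambda,\log(q_t/f(t,z))\}$.
> 7. Return $U_0+W\hat g$.

For $h$ and $H_\infty$, we run this algorithm with an exponentially large $n$.

### 3.3 Theoretical Analysis

**Theorem 1.** *Given a source of bit length $L$, an integer $n$ in binary, and $\varepsilon,\delta\in(0,1)$, PhraseEstimation runs in time $\mathrm{poly}(L,\log n,1/\varepsilon,\log(1/\delta))$ and returns $\hat H$ with*
$$\Pr\big[(1-\varepsilon)H_n\le\hat H\le(1+\varepsilon)H_n\big]\ge1-\delta .$$
*The same guarantee can be achieved for $h$, and for $H_\infty$ when it is finite, in time $\mathrm{poly}(L,1/\varepsilon,\log(1/\delta))$.*

**Theorem 2.** *Every source of bit length $L$ satisfies either $h\ge2^{-\mathrm{poly}(L)}$ or $H_\infty\le2^{\mathrm{poly}(L)}$. A deterministic polynomial-time algorithm decides which.*

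We begin with two consequences of the dimension bound.

**Lemma 3.** *Let $S$ be a finite prefix-free set of words.*

(a) *$\sum_{w\in S}\pi(w)\le k$.*

(b) *Let $X$ be a random word taking finitely many values $u$, each with $P(u)>0$. Let $Z\in S$ satisfy $\Pr[Z=z\mid X=u]=P(z\mid u)$. Then $I(X;Z)\le\log k$.*

*Proof.* Each vector $(P(w\mid u))_{w\in S}$ has $\ell_1$ norm at most one and lies in the space $\{(cM_w\beta)_{w\in S}:c\in\mathbb R^k\}$. Lemma 2 gives $P(w\mid u)\le\varphi(w)$, which proves (a).

For any distribution $Q$ on $S$, we have $I(X;Z)\le\mathbb E\log\big(P(Z\mid X)/Q(Z)\big)$. Taking $Q$ proportional to $\varphi$ proves (b). ∎

The next lemma is the structural fact behind the algorithm. It is a probabilistic analogue of the Morse–Hedlund theorem that words with few factors are eventually periodic [MH38].

**Lemma 4.**

(a) *Two lassos of sizes at most $K_1$ and $K_2$ that agree on their first $K_1+K_2$ letters are equal.*

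(b) *Every word $w$ with $\pi(w)>0$ is a prefix of a lasso of size at most $k/\pi(w)$.*

*Proof.* (a) The indicator sequence of a letter in $xy^\omega$ satisfies the linear recurrence with characteristic polynomial $X^{|x|}(X^{|y|}-1)$. The difference of two such sequences therefore satisfies a monic recurrence of order at most $K_1+K_2$. It vanishes if its first $K_1+K_2$ terms do.

(b) Every prefix and every suffix of $w$ has peak probability at least $\pi(w)$. Indeed, if $w=vv'$ and $P(uw)>0$, then $P(w\mid u)=P(v\mid u)P(v'\mid uv)$, and both factors are at most one.

Let $K'=\lfloor k/\pi(w)\rfloor\ge1$. The claim is immediate if $|w|\le K'$. Otherwise, consider the $K'+1$ suffixes obtained by deleting $0,1,\dots,K'$ letters. Their peak probabilities sum to more than $k$, so by Lemma 3(a) they do not form a prefix-free set.

Hence, for some $0\le i<j\le K'$, the suffix after position $j$ is a prefix of the suffix after position $i$. This says that $w_t=w_{t-(j-i)}$ for all $j<t\le|w|$. Take $x=w_1\cdots w_i$ and $y=w_{i+1}\cdots w_j$. ∎

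**Lemma 5.** *Lassos$(b)$ runs in time $\mathrm{poly}(L,2^b)$, and every phrase $z$ has $\pi(z)<2^{-b}$. In time $\mathrm{poly}(L,2^b,r)$ we can build a deterministic automaton that is in its start state exactly when it has read a concatenation of segments.*

*Proof.* We have $G_0=\beta\beta^{\mathsf T}$ and $G_{j+1}=\sum_aM_aG_jM_a^{\mathsf T}$. The scores of the words of length $j$ are nonnegative and sum to $\operatorname{tr}(G_j^+G_j)\le k$. Those beginning with $v$ have total score
$$\operatorname{tr}\big(G_j^+M_vG_{j-|v|}M_v^{\mathsf T}\big).$$
For each $j\le2K$, extend prefixes one letter at a time and discard those whose total is below $4^{-b}$. At most $k4^b$ prefixes survive at each level. This performs step 2 in exact arithmetic. Step 3 tries all lengths of $x$ and $y$, and step 4 uses Lemma 4(a).

Let $|w|=j$ and $c=\alpha M_u/P(u)$. The vector $M_w\beta$ lies in the range of $G_j$, so Cauchy–Schwarz gives
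$$P(w\mid u)^2\le(cG_jc^{\mathsf T})\,\tau(w)=\tau(w)\sum_{|v|=j}P(v\mid u)^2\le\tau(w).$$
Thus $\tau(w)\ge\pi(w)^2$.

Now suppose that $w$ is nonempty and $\pi(w)\ge2^{-b}$. By Lemma 4(b), $w$ is a prefix of a lasso of size at most $K$. If $|w|\le2K$, then $w$ is listed and is therefore quiet. Otherwise its prefix of length $2K$ is listed, and by Lemma 4(a) the lasso added for that prefix also extends $w$. In both cases $w$ is quiet, so it is not a phrase.

The automaton stores the current remainder while its length is below $2K$. From length $2K$ on, the remainder determines its lasso, so the automaton stores that lasso and a position on its cycle. It returns to the empty remainder when a phrase ends, and it counts phrases modulo $r$. ∎

We can now compare $U$ with the entropy. Let $\mu=\sum_{t=1}^nq_t$ be the expected number of complete segments in $Y_1^n$.

**Lemma 6.** *The expected number of complete phrases in $Y_1^n$ is at most $H_n/b$, and $\mu\le H_n/(br)$. Moreover,*
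$$H_n\le U\le\Big(1+\frac{\log k}{br}\Big)H_n .$$

*Proof.* If a word $w$ has $c$ complete phrases, then the chain rule and Lemma 5 give $P(w)\le2^{-bc}$. Taking the expectation of $\log(1/P(Y_1^n))$ proves the first two claims.

Splitting $Y_1^n$ at the ends of its segments gives
$$\log\frac1{P(Y_1^n)}=\sum_{t=0}^n\mathbf 1[E_t]\log\frac1{P(Z_t\mid Y_1^t)} .$$
The event $E_t$ is determined by $Y_1^t$, and the possible values of $Z_t$ form a finite prefix-free set. Given $Y_1^t=u$, the variable $Z_t$ equals $z$ with probability $P(z\mid u)$. Therefore
$$H_n=\sum_{t=0}^nq_t\,H(Z_t\mid Y_1^t,E_t),\tag{1}$$
where conditioning on $E_t$ means that the event occurs.

On the other hand, $U=\sum_tq_tH(Z_t\mid E_t)$. The terms with $t=0$ coincide, so
$$U-H_n=\sum_{t=1}^nq_t\,I(Y_1^t;Z_t\mid E_t).$$
By Lemma 3(b), this lies between $0$ and $\mu\log k$. ∎

Rounding errors will be measured against the following lower bound.

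**Lemma 7.** *If $Y_1^{\min(n,2k)}$ is deterministic, then $H_n=0$. Otherwise $H_n\ge\kappa$, where $\kappa=2^{-\mathrm{poly}(L)}$ does not depend on $n$. The condition can be tested in polynomial time.*

*Proof.* The first claim is trivial for $n\le2k$. Suppose that $P(w)=1$ and $|w|=2k$. By Lemma 4(b), $w$ is a prefix of a lasso of size at most $k$. The source that always emits this lasso has dimension at most $k$ and agrees with $P$ on all words of length at most $2k$. Hence it equals $P$.

The probabilities of words of length at most $2k$ have a common denominator $D\le2^{\mathrm{poly}(L)}$. If no word of length $\min(n,2k)$ has probability one, then $H_n\ge-\log(1-1/D)\ge1/D$.

For the test, extend a word of probability one letter by letter. ∎

Call a number *accessible* if it can be computed within $2^{-p}$ in time $\mathrm{poly}(L,\log n,2^b,r,p)$. Let $\Delta_a$ be the zero-one transition matrices of the automaton of Lemma 5, and put
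$$A=\sum_a\Delta_a\otimes M_a,\qquad\alpha'=e_{\mathrm{start}}\otimes\alpha .$$
Let $\gamma_t\in\mathbb Q^k$ be the block of $\alpha'A^t$ belonging to the start state. Then, for every possible value $z$ of $Z_t$,
$$q_t=\gamma_t\beta,\qquad f(t,z)=\gamma_tM_z\beta.\tag{2}$$

Each block of $A^t$ is a sum of matrices $M_w$ over a set of words of length $t$. By Lemma 1, the entries of $\gamma_t$ are accessible, as are their sums over intervals of $t$. The same holds for $M_v$ when $v$ is a quiet word or a phrase of length at most $n$, since such a word has the form $xy^sy'$ with $|x|,|y|,|y'|\le K$.

**Lemma 8.** *Let $b=1$. The non-explicit pairs can be placed at the leaves of a binary tree of depth $m=\mathrm{poly}(L,\log n,r)$, possibly with extra leaves of weight zero, so that the total $f$-weight below every node is accessible. For any $\Lambda$, we can sample in time $\mathrm{poly}(L,\log n,r,\Lambda)$ from a distribution $Q$ on the leaves such that every leaf $x$ satisfies*
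$$|WQ(x)-f(x)|\le m2^{-\Lambda}.$$

*Proof.* The tree first selects $t$ by repeatedly halving $\{0,\dots,n\}$. The weights at this stage are sums of $q_t$ over intervals.

Suppose that $t$ and fewer than $r$ phrases have been selected. Let $w$ be their concatenation and let $n'=n-t-|w|$. The tree next decides whether another phrase ends within $n'$ letters.

- If so, it selects the length by halving, and then selects one of the at most $|\mathcal L||\Sigma|$ phrases of that length.
- If not, it selects one of the at most $|\mathcal L|$ quiet words of length $n'$ and stops.

It also stops once it has $r$ phrases.

The weight of the event that no phrase ends within the next $s$ letters is $\sum_v\gamma_tM_wM_v\beta$, where $v$ ranges over the quiet words of length $s$. The weight of a particular next phrase or remainder $v$ is $\gamma_tM_wM_v\beta$. Every node weight is a sum or difference of polynomially many of these numbers, less the weights of any explicit pairs below the node. Hence it is accessible.

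To sample, walk down from the root. At a node whose children have weights $f_0,f_1$, go left with a dyadic probability $\sigma$ satisfying $|\sigma(f_0+f_1)-f_0|\le2^{-\Lambda}$. To find $\sigma$, compute nonnegative approximations $\tilde f_i$ within $2^{-\Lambda-3}$ and round $\tilde f_0/(\tilde f_0+\tilde f_1)$ to $\Lambda+O(\log 2n)$ bits. Take $\sigma=0$ if both approximations vanish.

At the root, $W$ times the probability of reaching the node equals its weight. The discrepancy grows by at most $2^{-\Lambda}$ at each level. ∎

It remains to reduce the infinite horizon to a finite one. The existence of $h$ for these processes is known [FS07], but we need a rate of convergence.

**Lemma 9.** *The limit $h$ exists, and $|H_n/n-h|\le2^{\mathrm{poly}(L)}/\sqrt n$ for all $n\ge1$. Moreover, one of the following holds, and we can decide which in polynomial time:*

(i) *$h\ge2^{-\mathrm{poly}(L)}$;*

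(ii) *$H_\infty-H_n\le2^{\mathrm{poly}(L)}/n$ for all $n\ge8k$.*

*Proof.* The matrix $M=\sum_aM_a$ has bounded powers by Lemma 1(a), so it has no nontrivial Jordan block for the eigenvalue $1$. Hence the linear system
$$\alpha=\bar\alpha+\xi(I-M),\qquad\bar\alpha M=\bar\alpha$$
has a solution $(\bar\alpha,\xi)$, which can be taken rational and of polynomial bit length.

Let $D_{n,T}$ be the law of $Y_{t+1}^{t+T}$ for uniformly random $t\in\{0,\dots,n-1\}$. Then
$$D_{n,T}(w)=\Big(\bar\alpha+\tfrac1n\xi(I-M^n)\Big)M_w\beta .$$
Let $D_T$ be its limit as $n\to\infty$. By Lemma 1(a), the two laws are within total variation distance $C/n$, where $C=2^{\mathrm{poly}(L)}$ does not depend on $T$. Fano's inequality, applied to an optimal coupling, gives
$$|H(D_{n,T})-H(D_T)|\le1+(C/n)\,T\log|\Sigma| .$$

By Lemma 3(b) with $X=Y_1^t$, the entropy $H(D_{n,T})$ is within $\log k$ of
$$\frac1n\sum_{t<n}(H_{t+T}-H_t)=\frac1n\sum_{j<T}(H_{n+j}-H_j).$$
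Each $H_{n+j}-H_j$ is within $T\log|\Sigma|$ of $H_n$. Combining these bounds,
$$\Big|\frac{H_n}n-\frac{H(D_T)}T\Big|\le\frac{\log(2k)}T+\frac{(T+C)\log|\Sigma|}n .$$
For every $T$, all limit points of $H_n/n$ are therefore within $\log(2k)/T$ of $H(D_T)/T$. Thus $h$ exists and satisfies the same bound. Taking $T=\lceil\sqrt n\rceil$ proves the first claim.

Now take $b=r=1$, so that $K=2k$. By (2), the series $F(x)=\sum_{t\ge0}q_tx^t$ is a rational function. We compute it in lowest terms in polynomial time and check whether it has a pole at $1$.

Suppose that it does. The pole is simple because $0\le q_t\le1$. Hence $\rho=\lim_{x\uparrow1}(1-x)F(x)$ is a positive rational of polynomial bit length. Lemma 6 gives $\sum_{t\le n}q_t\le1+H_n$, so
$$\rho\le\lim_{x\uparrow1}(1-x)^2\sum_n(1+H_n)x^n=h .$$
This is case (i).

Suppose that it does not. By monotone convergence, $C'=\sum_tt^4q_t$ is the value at $1$ of $(x\,\frac{d}{dx})^4F$, so $C'\le2^{\mathrm{poly}(L)}$.

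Let $t\ge4K$. If no phrase ends at any of the times $t-2K,\dots,t$, then the remainder of $Y_1^{t-1}$ determines a lasso, and $Y_t$ is the next letter of that lasso. So $Y_t$ can be predicted from the past with error probability at most
$$\sum_{j\ge t-2K}q_j\le16C'/t^4.$$
Fano's inequality and $h_2(p)\le2\sqrt p$ give
$$H(Y_t\mid Y_1^{t-1})\le4(2+\log|\Sigma|)\sqrt{C'}/t^2 .$$
Summing over $t>n$ gives case (ii). ∎

*Proof of Theorem 2.* Apply Lemma 9. In case (ii), take $n=8k$ and use $H_n\le n\log|\Sigma|$. ∎

*Proof of Theorem 1.* By Lemma 7 we may assume that $H_n\ge\kappa$. Lemma 6 and the choice of $r$ give $H_n\le U\le(1+\varepsilon/4)H_n$. The same lemma gives
$$W=\mu+\Pr[Y_1^n\text{ is not quiet}]\le2H_n.\tag{3}$$
Because of (3), an additive estimate of the sampled mean is enough.

With $m$ as in Lemma 8, choose a polynomially bounded $\Lambda\ge2$ such that
$$2^m(m+1)\Lambda2^{-\Lambda}\le\varepsilon\kappa/8 .$$
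For a leaf $x=(t,z)$, let $g(x)=\log(q_t/f(x))$. We compute a value $\tilde g(x)\in[0,\Lambda]$ that is within $2^{-\Lambda}$ of $g(x)$ whenever $f(x)\ge2^{-\Lambda}$. Since $f(x)\le q_t\le1$, it suffices to know $q_t$ and $f(x)$ to $O(\Lambda)$ bits.

If $f(x)<2^{-\Lambda}$, then both $f(x)g(x)$ and $f(x)\tilde g(x)$ lie in $[0,\Lambda2^{-\Lambda}]$. There are at most $2^m$ leaves, so Lemma 8 gives
$$\big|W\,\mathbb E_Q[\tilde g]-(U-U_0)\big|\le2^m(m+1)\Lambda2^{-\Lambda}\le\varepsilon H_n/8 .$$

By Hoeffding's inequality, $R=O(\Lambda^2\varepsilon^{-2}\log(2/\delta))$ samples estimate $\mathbb E_Q[\tilde g]$ within $\varepsilon/16$ with probability at least $1-\delta$. By (3), this contributes an error of at most $\varepsilon H_n/8$. The numbers $U_0$ and $W$ are accessible, and we compute them so that their rounding contributes at most $\varepsilon\kappa/8$. The total error is at most $(\frac14+\frac38)\varepsilon H_n<\varepsilon H_n$, and every step takes polynomial time.

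For the infinite horizon, first decide which case of Lemma 9 holds. In case (i), $H_\infty=\infty$, and $n=2^{\mathrm{poly}(L)}/\varepsilon^2$ makes $H_n/n$ a $(1\pm\varepsilon/3)$-approximation of $h$. In case (ii), $h=0$. By Lemma 7, $H_\infty$ is either zero or at least $\kappa$, so $n=2^{\mathrm{poly}(L)}/\varepsilon$ makes $H_n$ a $(1\pm\varepsilon/3)$-approximation of $H_\infty$. In both cases, run Algorithm 2 with accuracy $\varepsilon/3$. ∎

## 4 A Deterministic Estimator

Lemma 6 depends on $b$ and $r$ only through their product. The randomized algorithm takes $b=1$ and $r$ large. We now take $r=1$ and $b$ large, so that each segment is a single phrase. Short phrases can be enumerated. For long phrases, we show that the ending time is spread out enough that its order of magnitude tells us how much information it carries.

**Theorem 3.** *Given a source and $\varepsilon\in(0,1)$, a deterministic algorithm computes a $(1\pm\varepsilon)$-approximation of $H_n$, of $h$, or of $H_\infty$ when it is finite, in time $(N/\varepsilon)^{O(1/\varepsilon)}$. Here $N=L+\lceil\log n\rceil$ for $H_n$, and $N=L$ otherwise.*

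Throughout this section $r=1$ and $K=k2^b$. A phrase is *long* if it has more than $4K$ letters. Put $\lambda(z)=\lfloor\log|z|\rfloor$ for a long phrase, and $\lambda(z)=0$ for every other word. The *head* $\mathrm{hd}(z)$ consists of the first $4K$ letters of $z$, or all of $z$ if it is shorter.

**Lemma 10.** *For every $t\le n$, conditioned on any value $u$ of $Y_1^t$,*
$$-\log(8k)\le H\big(Z_t\mid\mathrm{hd}(Z_t)\big)-\mathbb E\,\lambda(Z_t)\le\log(1+|\Sigma|\log n).$$

*Proof.* Fix a head. At most one value of $Z_t$ with this head is not a long phrase. A long phrase with this head is determined by its length and its last letter. Hence the sum of $2^{-\lambda(z)}$ over the values with this head is at most $1+|\Sigma|\log n$. Gibbs' inequality gives the upper bound.

For the lower bound, write a long phrase of positive probability as $z=vz'$ with $|v|=2K$. The word $v$ determines a lasso in $\mathcal L$, and hence determines $\mathrm{hd}(z)$. Deleting the first $2K$ letters of this lasso leaves a lasso of size at most $K$. That lasso agrees with $z'$ except at the last letter of $z'$, where it differs.

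By Lemma 4(b), $z'$ is also a prefix of a lasso of size at most $K'=\lfloor k/\pi(z')\rfloor$. The two lassos are different, so Lemma 4(a) gives $|z'|\le K+K'$. Thus $K'\ge|z|-3K\ge|z|/4$, and
$$P(z\mid u)\le P(v\mid u)\,\pi(z')\le P(v\mid u)\cdot4k/|z| .$$

Put $\sigma_v=P(\mathrm{hd}(z)\mid u)/P(v\mid u)$. Then
$$\log\frac{P(\mathrm{hd}(z)\mid u)}{P(z\mid u)}\ge\lambda(z)-\log(4k)-\log\frac1{\sigma_v}.$$
The conditional entropy in the statement is the expectation of the left side. That side is nonnegative for values other than long phrases. The long phrases beginning with $v$ have total probability at most $\sigma_vP(v\mid u)$. So the last term contributes at most $\sum_vP(v\mid u)\,\sigma_v\log(1/\sigma_v)\le1$ to the expectation. ∎

The first term of (1) has weight $q_0=1$, which may be much larger than $H_n$. It therefore needs a finer estimate. We use a shifting argument known from inequalities for exponential sums [BE00, EMM20].

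**Lemma 11.** *Let $J\subseteq\{0,\dots,n\}$ be an interval. Suppose that $p(s)=cM_y^sc'\ge0$ for $s\in J$, where $c$ is a row vector and $c'$ a column vector. Let $I_j$ be the set of $s\in J$ whose distance from $\mathbb Z\setminus J$ lies in $[2^j,2^{j+1})$. Write $p(I)=\sum_{s\in I}p(s)$. Then*
$$0\le\sum_jp(I_j)\log\frac{|I_j|}{p(I_j)}-\sum_{s\in J}p(s)\log\frac1{p(s)}\le p(J)\log\big(2k(1+\log n)\big).$$

*Proof.* Let $d=2^j$. The sequences $(c''M_y^ic')_{0\le i<d}$, for $c''\in\mathbb R^k$, form a space of dimension at most $k$. By Lemma 2, some index $i_0$ satisfies $|g(i_0)|\le(k/d)\|g\|_1$ for every $g$ in this space.

For $s\in I_j$, apply this to $g(i)=p(s-i_0+i)$, all of whose arguments lie in $J$. Since $|I_j|\le2d$, we obtain $p(s)\le2k\,p(J)/|I_j|$.

The difference in the statement equals
$$\sum_j\sum_{s\in I_j}p(s)\log\frac{p(s)|I_j|}{p(I_j)} .$$
This is nonnegative and at most $\sum_jp(I_j)\log\big(2k\,p(J)/p(I_j)\big)$. There are at most $1+\log n$ nonempty sets $I_j$, which gives the claim. ∎

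*Proof of Theorem 3.* Consider $H_n$ first. By Lemma 7, assume that $H_n\ge\kappa$. Equation (1) gives
$$H_n=H(Z_0)+\sum_{t=1}^nq_tH\big(\mathrm{hd}(Z_t)\mid Y_1^t,E_t\big)+\sum_{t=1}^nq_tH\big(Z_t\mid\mathrm{hd}(Z_t),Y_1^t,E_t\big).$$
We approximate each of the three terms by an accessible number, with error $O(\mu\log N)$.

*The first term.* Only $\mathrm{poly}(L,2^b)$ values of $Z_0$ are not long phrases, and we evaluate their contributions directly. The long phrases split into $\mathrm{poly}(L,2^b)$ disjoint families $\{xy^sy'a:s\in J\}$. Here $xy^\omega\in\mathcal L$, the word $y'$ is a proper prefix of $y$, the letter $a$ departs from the lasso, and $J$ is an interval.

Apply Lemma 11 to each family, with $p(s)=P(xy^sy'a)$. Each $I_j$ is a union of at most two intervals, so $p(I_j)$ is accessible by Lemma 1. The families have total probability at most $\mu$, so the total error is $O(\mu\log N)$.

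*The second term.* For $1\le t\le n-4K$, the head ranges over a prefix-free set that does not depend on $t$. It consists of the phrases of length at most $4K$ and the quiet words of length $4K$. Put all these times in one group, and put each remaining $t\ge1$ in a group of its own.

For a group $J$, let $q_J=\sum_{t\in J}q_t$. For each possible head $v$, let $f_J(v)=\sum_{t\in J}\gamma_tM_v\beta$. Choose $t\in J$ with probability $q_t/q_J$, draw $X=Y_1^t$ conditioned on $E_t$, and apply Lemma 3(b). It shows that the contribution of $J$ is within $q_J\log k$ of
$$\sum_vf_J(v)\log\frac{q_J}{f_J(v)} .$$
There are $\mathrm{poly}(L,2^b)$ groups and heads, so the sum of these expressions is accessible. The total error is at most $\mu\log k$.

*The third term.* By Lemma 10, this is within $O(\mu\log N)$ of $\sum_{t\ge1}q_t\,\mathbb E[\lambda(Z_t)\mid E_t]$. Let $C(s)$ be the expected number of complete phrases of length at least $s$ in $Y_1^n$, not counting the first phrase of $Y_1^n$. Then
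$$\sum_{t=1}^nq_t\,\mathbb E[\lambda(Z_t)\mid E_t]=\sum_{1\le j\le\log n}C\big(\max\{2^j,4K+1\}\big).$$

Write $A=A_0+A_1$, where $A_1$ contains the transitions that end a phrase, and let $\beta'=\mathbf 1\otimes\beta$. Then
$$C(s)=\alpha'\Big(\sum_{i+j\le n-s-1}A^iA_1A_0^j\Big)A_0^{s-1}A_1\beta' .$$
The blocks of the powers of $A_0$ are also sums of the kind in Lemma 1(a). Hence $C(s)$ is accessible by Lemma 1(b).

By Lemma 6, the combined error is $O(H_n(\log N)/b)$. Choose $b=\lceil c(\log N)/\varepsilon\rceil$ for a sufficiently large constant $c$, and evaluate the resulting sum within $\varepsilon\kappa/2$. This gives a $(1\pm\varepsilon)$-approximation in time $\mathrm{poly}(N,2^b)=N^{O(1/\varepsilon)}$.

For $h$ and $H_\infty$, use the reduction in the proof of Theorem 1, in which $\log n=\mathrm{poly}(L)+O(\log(1/\varepsilon))$. ∎

## 5 Application to Quantitative Information Flow

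### 5.1 QIF Formulation

Let a deterministic program be given by a finite transition table. At each step it reads one secret letter, changes state, and emits either one letter or nothing. The secret stream is generated by a given hidden Markov model with rational parameters, for example as independent uniform bits.

A *timing attacker* sees every step, including the silent ones. An *untimed attacker* sees only the sequence of emitted letters. The *leakage* is the mutual information between the secret stream and the attacker's view.

**Corollary 4.** *For either attacker, we can decide in polynomial time whether the total leakage is finite, and there is an FPRAS for it when it is. For the timing attacker, there is also an FPRAS for the leakage rate per step, and for the leakage in the first $n$ steps with $n$ in binary. Each of these quantities also has a deterministic polynomial-time $(1\pm\varepsilon)$-approximation for every fixed $\varepsilon$.*

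*Proof.* The view is a function of the secret, so the leakage is the entropy of the view. For the timing attacker, take the product of the secret model with the program, and treat silence as a letter.

For the untimed attacker, start from the same product. Let $M_a(i,j)$ be the probability that, from state $i$, the next visible letter is $a$ and its emission leads to state $j$. These are reachability probabilities in a finite Markov chain, so they can be computed in polynomial time. Send the remaining probability to a new state that emits an end marker forever.

In both cases the view is the output of a hidden Markov model of polynomial size. Apply Theorems 1, 2 and 3. ∎

### 5.2 Comparison with Fixed Windows

The natural baseline is to evaluate $H(Y_{T+1}\mid Y_1^T)$ or $H_T/T$ for polynomially large $T$. This can fail even if the window entropy is computed exactly.

Let $p=2^{-s}$ and $\eta=2^{-s^2}$. With probability $\eta$, let the output consist of independent Bernoulli$(p)$ bits, and otherwise let it be all zeros. This is a stationary two-state model of size $O(s^2)$, and
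$$h=\eta\,h_2(p)\le\eta p(s+2).$$
For $T\le2^{s-1}$, we have $P(0^T)\ge1/2$ and $\eta p/2\le P(0^T1)\le\eta p$. Therefore
$$\frac{H_T}T\ge H(Y_{T+1}\mid Y_1^T)\ge P(0^T1)\log\frac{P(0^T)}{P(0^T1)}\ge\frac{\eta p}2(s^2+s-1)\ge\frac{s-1}2\,h .$$
So every window of length up to $2^{s-1}$ overestimates the rate by a factor of at least $(s-1)/2$.

### 5.3 On the Dependence on the Accuracy

The following simple reduction explains the form of the running times in Theorems 1 and 3.

**Proposition 5.** *Approximating the entropy rate of a hidden Markov model within $1\pm\varepsilon$ is #P-hard when $\varepsilon$ is given in binary. A deterministic algorithm running in time $\mathrm{poly}(L,1/\varepsilon)$ would give a deterministic algorithm that estimates the fraction of satisfying assignments of a DNF formula within $\pm\eta$, in time polynomial in its size and $1/\eta$.*

*Proof.* Let the formula have $d$ variables and $s$ terms, and let $\psi(x)$ be the fraction of terms satisfied by $x$. Fix a rational $0<c\le1/8$.

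For $j\in\{0,1,2\}$, consider a model that repeats the following independently forever. It picks a hidden term uniformly and emits $d$ uniform bits. It then emits one more bit, which is $1$ with probability $jc+1/2$ if those bits satisfy the term and with probability $jc$ otherwise. The model has $O(sd)$ states, and its rate satisfies
$$(d+1)h^{(j)}=d+\mathbb E_x\,h_2\big(jc+\psi(x)/2\big).$$

Consider the second difference $2h_2(c+\psi/2)-h_2(\psi/2)-h_2(2c+\psi/2)$. It equals $2c+O(c^2)$ when $\psi=0$. It is $O(c^2s)$ when $\psi\ge1/s$, because $|h_2''|=O(s)$ on $[1/(2s),3/4]$. Hence
$$\frac{d+1}{2c}\big(2h^{(1)}-h^{(0)}-h^{(2)}\big)=\Pr_x[\psi(x)=0]+O(cs).$$
The three rates are at most one. Taking $c=\Theta(\eta/s)$ and $\varepsilon=\Theta(c\eta/d)$ therefore gives additive error $\eta$. Taking $\eta=2^{-d-2}$ recovers the exact count. ∎

## 6 Conclusion

The entropy of an explicitly given finite-state source can be approximated multiplicatively in randomized polynomial time, however small it is and however long the source runs. The reason is that a source of small dimension can be predictable only along a few eventually periodic words. The entropy pays for every departure from these words, and the stretches between departures can be handled by matrix powering.

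Our results concern entropy, and hence the leakage of deterministic programs. Subtracting entropy estimates does not give a multiplicative estimate of mutual information, so we do not answer the question on that quantity raised in [GJM22]. The parsing argument also does not cover a random public input stream, since the predictable stretches of the output then need not be periodic. On the practical side, it would be useful to run the estimator on symbolic descriptions of automata, without listing their states.
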